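# How Much Does Unlabeled Data Help Beyond the Line?

Claude

*Autonomous unpublished manuscript*

## Nearly Tight Bounds for Noise-Free Monotone Classification under Smooth Distributions

**Abstract**

Ben-David, Lu and Pál showed that knowing a smooth unlabeled distribution is worth only a constant factor when learning thresholds on the line. We determine how far this extends to the upper sets of $\mathbb R^d$, that is, to monotone classifiers. Throughout, $d$ is fixed, labels are noise-free, the unlabeled distribution is absolutely continuous, and error means expected error on the worst target.

Our main result is a lower bound that holds for every such distribution. With $n$ labels, a learner that knows the distribution cannot beat the supervised closure algorithm by more than a factor $(\log\log n)^{1+o(1)}$ in error. For $d\ge4$ this is nearly tight: every supervised learner loses a factor $\Omega(\log\log n)$ on some distribution. For $d\le3$ the factor is constant.

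We also find the exchange rate between labels and error. If $d\ge 4$ and the informed learner receives only $n^{1-\gamma}$ labels, its worst-case advantage for large $n$ is $(\log(1/\gamma))^{1+o(1)}$ as $\gamma\to0$.

## 1 Introduction

An upper limit on the value of unlabeled data is obtained by giving the learner the unlabeled distribution itself. Ben-David, Lu and Pál [4] compared such a learner with an ordinary supervised one, separately for each distribution. For thresholds on the line under absolutely continuous distributions, they showed that the saving in labels is asymptotically at most a factor of two. They conjectured that it is bounded for every class.

That general conjecture is false [7]. One can still ask how much of the theorem survives for classes that share the structure of thresholds. Its proof uses the fact that thresholds depend only on the order of the line, so the axis can be rescaled until the distribution is uniform. The corresponding class in $\mathbb R^d$ consists of the sets that are closed upward in the coordinatewise order. It too is invariant under rescaling each axis. However, rescaling no longer makes the distribution uniform, and the VC dimension is infinite for $d\ge2$. A priori, knowledge of the distribution could be worth an arbitrary amount.

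We show that it is worth very little, though in general more than a constant. In the realizable setting, under absolutely continuous distributions and for each fixed $d\ge4$, the largest advantage in expected error with $n$ labels lies between constant multiples of

$$\log\log n\qquad\text{and}\qquad \log\log n\,(\log\log\log n)^{2d+2}.$$

The same phenomenon can be measured in labels. No constant allowance in error prevents a polynomial saving in labels. On the other hand, a large enough constant allowance makes the exponent of that saving as small as we like.

The main work is a lower bound for learners that know an arbitrary smooth distribution. We must find many small, mutually incomparable regions inside the set where the supervised learner errs. To do so, we attach to each point a fractional cover, of least Euclidean norm, of the points above it. This norm is monotone along the order and ranges over only $O(\log\log n)$ scales. Within one scale, comparable points have almost the same cover, and the covers can be rounded consistently.

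Section 2 discusses earlier work. Section 3 gives the model and the main theorem. Section 4 proves the limitations of semi-supervised learning, and Section 5 constructs the nearly matching example. Section 6 lists what remains open.

## 2 Related Work

Learning under a known distribution goes back to Benedek and Itai [5]. Dudley, Kulkarni, Richardson and Zeitouni [9] showed that this knowledge can make the difference between learnability and non-learnability. Darnstädt, Simon and Szörényi [7] strengthened that separation and bounded the gap in terms of the VC dimension. Golovnev, Pál and Szörényi [12] proved a gap of $\Theta(\log N)$ in labels for projections on $\{0,1\}^N$. These separations use specially built classes or growing dimension. Bounds in terms of VC dimension say nothing about upper sets when $d\ge2$.

Dughmi and Pour [11] treat arbitrary classes by weakening the benchmark to error rates that can be certified from unlabeled data. A quadratic increase in labels then suffices and is essentially necessary. Our benchmark is the unrestricted minimax error under the known distribution.

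Monotone functions have been studied extensively under product distributions [6, 13]. We know of no earlier result that determines, up to such small factors, their minimax error under every smooth distribution on $\mathbb R^d$.

Several ingredients come from elsewhere.

- The closure algorithm is classical [14].
- Our block families adapt the $b$-shatterable distributions of [4]. Our thin sets are an order-theoretic version of the wet part of Bárány and Larman [2].
- The boxes in Section 4.3 are those of a range tree. The least-norm cover is a discrete modulus, in the spirit of Duffin [10].
- Choosing a scale before choosing a point, as in Lemma 6, follows the idea behind the private threshold learner of Beimel, Nissim and Stemmer [3].
- The case $d\le3$ combines shallow cuttings [1] with random selection as used for unique coverage [8].
- Digit-defined rectangles, represented in $\mathbb R^4$, appear in the $\epsilon$-net lower bound of Pach and Tardos [15]. Our example starts from the same objects.

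## 3 The Model and the Main Result

Write $x\le y$ if $x_i\le y_i$ for all $i$. For $T\subseteq\mathbb R^d$, let ${\uparrow}T$ be the set of points that are $\ge$ some point of $T$, and define ${\downarrow}T$ symmetrically. A set $U$ is an *upper set* if $U={\uparrow}U$. A set $T$ is *order-convex* if $x\le y\le z$ and $x,z\in T$ imply $y\in T$. Two sets are *incomparable* if no point of either is $\le$ a point of the other.

Upper sets have Lebesgue-null boundary, and an order-convex set $T$ equals ${\uparrow}T\cap{\downarrow}T$. All these sets are therefore measurable. We call a distribution *smooth* if it is absolutely continuous. Logarithms are to base 2.

A learner maps a labeled sample to a hypothesis $\mathbb R^d\to\{0,1\}$. It may be randomized, and its output need not be monotone. We assume that its prediction is jointly measurable in all arguments.

**Definition 1 (Advantage).** *Let $S$ consist of $n$ independent points from $D$, labeled by membership in $U$. For a learner $A$, put*

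$$R(A,D,n)=\sup_{U\text{ upper set}}\ \mathbb E\Pr_{x\sim D}\big[A(S)(x)\ne \mathbf 1_U(x)\big],\qquad R^*(D,n)=\inf_A R(A,D,n).$$

*The* advantage *of semi-supervised learning (SSL) with $m$ labels over supervised learning (SL) with $n$ labels is*

$$G_d(n,m)=\inf_A\ \sup_{D\text{ smooth on }\mathbb R^d}\ \frac{R(A,D,n)}{R^*(D,m)} .$$

The learner in $R^*$ is chosen after $D$, so it is semi-supervised in the sense of [4]. The learner in $G_d$ is chosen before $D$.

The *closure algorithm* $\mathrm{Cl}$ is the supervised learner that outputs the upper set generated by the positive examples.

**Theorem 2 (Main result).** *There are absolute constants $c,C>0$, and constants $C_d$ depending only on $d$, such that the following hold.*

*(a) If $d\le3$, then $G_d(n,n)\le C$ for all $n\ge1$.*

*(b) If $d\ge4$ and $n$ is large enough, then*
$$c\log\log n\ \le\ G_d(n,n)\ \le\ C_d\log\log n\,(\log\log\log n)^{2d+2}.$$

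*(c) If $d\ge4$, $0<\gamma\le1/16$, and $n$ is large enough in terms of $d$ and $\gamma$, then*
$$c\log\frac1\gamma\ \le\ G_d\big(n,\lfloor n^{1-\gamma}\rfloor\big)\ \le\ C_d\log\frac1\gamma\Big(\log\log\frac1\gamma\Big)^{d}.$$

*The closure algorithm achieves all three upper bounds.*

## 4 Limitations of Semi-Supervised Learning for Upper Sets

This section proves the upper bounds in Theorem 2. Fix a smooth $D$. Section 4.1 reduces the problem to cutting "thin" sets into "blocks". Sections 4.2 and 4.3 carry out the cutting, and Section 4.4 chooses the parameters.

### 4.1 Blocks and Thin Sets

**Definition 3.** *A* block family *is a finite family of pairwise incomparable order-convex sets. Let $b(t)$ be the supremum of the total mass of a block family in which every block has mass at most $t$.*

*An order-convex set $W$ is* $\Delta$-thin *if $D(W\cap{\downarrow}x)\le\Delta$ for every $x\in W$.*

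The function $b$ is positive and nondecreasing. Since $D$ is smooth, intersecting a block with a suitable halfspace $\{x_1\le s\}$ reduces its mass by any prescribed factor. Hence

$$b(\lambda t)\le\lambda\, b(t)\qquad\text{for }\lambda\ge1. \tag{1}$$

**Lemma 4 (SSL lower bound).** *For every $m\ge1$, $R^*(D,m)\ge b(1/m)/8$.*

*Proof.* Let $T_1,\dots,T_r$ be a block family with masses at most $1/(2m)$, and let $T$ be its union. For $J\subseteq\{1,\dots,r\}$, put
$$U_J={\uparrow}T\setminus\bigcup_{i\in J}T_i .$$

This is an upper set. Suppose instead that $x\in U_J$ and $x\le y\in T_i$ with $i\in J$. Some $z\in T$ satisfies $z\le x\le y$. Incomparability gives $z\in T_i$, and order-convexity then gives $x\in T_i$, a contradiction.

Choose $J$ uniformly at random. Whether $i\in J$ affects labels only inside $T_i$. The sample misses $T_i$ with probability at least $1/2$, and in that case the label of $T_i$ is a fair coin given the sample. So every learner has expected error at least $\sum_iD(T_i)/4$. Thus $R^*(D,m)\ge b(1/(2m))/4$, and (1) finishes the proof. □

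**Lemma 5 (SL upper bound).** *Let $\Gamma,M\ge1$. Suppose that $D(W)\le\Gamma\, b(M\Delta)$ for every $\Delta\ge1/n$ and every $\Delta$-thin $W$. Then for every $m\ge1$,*
$$R(\mathrm{Cl},D,n)\le24\,\Gamma\max\{1,Mm/n\}\,R^*(D,m).$$

*Proof.* Fix a target $U$. The closure algorithm errs only inside $U$, and it errs at $x\in U$ with probability $(1-D(U\cap{\downarrow}x))^n$. The set
$$W_j=\{x\in U: D(U\cap{\downarrow}x)\le j/n\}$$
is the intersection of an upper set and a lower set, and it is $(j/n)$-thin. By (1), the expected error is at most
$$\sum_{j\ge1}e^{1-j}D(W_j)\le\Gamma\, b(M/n)\sum_{j\ge1}je^{1-j}\le3\Gamma\, b(M/n).$$
Finally, $b(M/n)\le\max\{1,Mm/n\}\,b(1/m)$, and Lemma 4 applies. □

### 4.2 A Rounding Trick

Intervals in this section are nonempty sets of consecutive integers. We show that neighbors holding similar intervals can agree on a point, once some vertices are discarded.

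**Lemma 6 (Rounding trick).** *Let $K\ge16$, and consider a finite graph with nonnegative vertex weights. Suppose that each vertex $u$ has intervals $J(u)\subseteq J^+(u)\subseteq\{0,\dots,K\}$ such that, whenever $u$ and $v$ are adjacent,*
$$J(u)\cap J(v)\ne\emptyset\qquad\text{and}\qquad J(v)\subseteq J^+(u).$$
*Then one can keep an $\Omega(1/\log\log K)$ fraction of the weight and choose $g(u)\in J^+(u)$ for each kept vertex, so that $g$ agrees on adjacent kept vertices.*

*Proof.* Define the scale of an interval by $\mathrm{sc}(I)=\lceil\log|I|\rceil$. We use the following observation twice.

(∗) Suppose that each vertex has an interval $I(u)$, and that the intervals of adjacent vertices intersect and have equal scale. Then one can keep a quarter of the weight and choose points of the intervals that agree on adjacent kept vertices.

To prove (∗), pick for each $\lambda$ a uniformly random residue class modulo $2^{\lambda+1}$. Keep $u$ if $I(u)$ meets the class picked for its scale, and choose the point where they meet. An interval of scale $\lambda$ has more than $2^{\lambda-1}$ elements, so $u$ is kept with probability above $1/4$. Two intersecting intervals of scale $\lambda$ cover fewer than $2^{\lambda+1}$ consecutive integers, so their chosen points coincide. Some outcome keeps at least a quarter of the weight.

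Now let $I'(u)=[\mathrm{sc}\,J(u),\ \mathrm{sc}\,J^+(u)]$. For adjacent $u,v$ we have $\mathrm{sc}\,J(v)\le\mathrm{sc}\,J^+(u)$ and $\mathrm{sc}\,J(u)\le\mathrm{sc}\,J^+(v)$. Hence $I'(u)$ and $I'(v)$ intersect. These intervals have $O(\log K)$ elements, so they have $O(\log\log K)$ possible scales. Keep the scale of greatest weight and apply (∗). We obtain $\lambda(u)\in I'(u)$, agreeing on adjacent kept vertices.

Grow $J(u)$ to $J^+(u)$ one element at a time. The scale rises by at most one per step, so some intermediate interval $I(u)$ has scale $\lambda(u)$. Adjacent kept vertices now have intersecting intervals of equal scale. Apply (∗) again. □

### 4.3 Cutting a Thin Set into Blocks

Put $\psi(K)=\log K\,(\log\log K)^d$.

**Theorem 7 (Decomposition).** *There is $c_d>0$ with the following property. Let $B\ge2$ and $K\ge16$ be integers, and let $M=2B^d(K+1)^d$. Let $W$ be $\Delta$-thin with $D(W)\le B^K\Delta$. Then $W$ contains a block family of total mass at least $c_dD(W)/\psi(K)$ in which every block has mass at most $M\Delta$.*

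*Proof.* Assume $D(W)>0$. Put $k=(K+1)^d$ and $\eta=1/(6d)$.

*Step 1: Rescaling to a grid.* Let $F_i$ be the distribution function of the $i$th coordinate under $D$ conditioned on $W$. Define $\kappa:\mathbb R^d\to\{0,\dots,B^K-1\}^d$ by
$$\kappa(x)_i=\min\{\lfloor B^KF_i(x_i)\rfloor,\ B^K-1\}.$$
The map $\kappa$ is monotone, and $\kappa(x)_i<\kappa(y)_i$ implies $x_i<y_i$. The *mass* of a set $Q$ of grid points is $D(W\cap\kappa^{-1}(Q))$. Since $F_i$ is continuous, fixing one grid coordinate gives a set of mass $D(W)/B^K\le\Delta$.

Write each grid coordinate as a word of $K$ digits in base $B$. A *box* $Q$ is obtained by fixing the first $s_i(Q)\in\{0,\dots,K\}$ digits of coordinate $i$, for each $i$. Boxes are products of intervals, so they are order-convex in the grid. Every grid point lies in exactly $k$ boxes.

Call a box *light* if its mass is at most $M\Delta$, and *heavy* otherwise. A heavy box has $s_i<K$ for all $i$. It therefore has $B^d$ *children*, obtained by fixing one more digit in every coordinate.

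*Step 2: Placing comparable pairs in light boxes.* There are at most $kD(W)/(M\Delta)$ heavy boxes. For each of them, delete all of its children that have mass at most $\Delta$. This removes mass at most $kB^dD(W)/M=D(W)/2$. Let $V$ be the set of remaining grid points of positive mass.

We claim that any $u\le v$ in $V$ lie in a common light box. Suppose that the smallest box containing both is heavy. Then in every coordinate the next digit of $u$ is smaller than that of $v$. So the child containing $u$ lies strictly below $v$ in every coordinate.

Pick $y\in W$ with $\kappa(y)=v$. The preimage of this child lies in ${\downarrow}y$, so its mass is at most $\Delta$. It was therefore deleted, contradicting $u\in V$.

*Step 3: A monotone potential.* For $u\in V$, let $\mathcal P(u)$ be the set of nonnegative vectors $w$, indexed by all light boxes, such that
$$\sum_{Q\ni u,v}w(Q)\ge1\qquad\text{for every }v\in V\text{ with }v\ge u.$$
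This set is closed and convex. By Step 2 it contains the indicator vector of the light boxes that contain $u$.

Let $w_u$ be its element of least Euclidean norm, and put $\Phi(u)=\|w_u\|^2$. Only boxes containing $u$ occur in the constraints, so $w_u$ is supported on them. The indicator vector gives $\Phi(u)\le k$. The constraint for $v=u$ and the Cauchy–Schwarz inequality give $\Phi(u)\ge1/k$.

Suppose that $u\le u'\le v$. Every box containing $u$ and $v$ also contains $u'$. It follows that $\mathcal P(u)\subseteq\mathcal P(u')$ whenever $u\le u'$ in $V$. The optimality condition for $w_{u'}$ then gives
$$\langle w_u,w_{u'}\rangle\ge\Phi(u'). \tag{2}$$

Define a probability distribution on the light boxes containing $u$ by
$$\mu_u(Q)=w_u(Q)^2/\Phi(u).$$
For unit vectors $\alpha,\beta$, Cauchy–Schwarz gives
$$\tfrac12\sum_Q|\alpha_Q^2-\beta_Q^2|\le\tfrac12\|\alpha-\beta\|\,\|\alpha+\beta\|=\sqrt{1-\langle\alpha,\beta\rangle^2}.$$
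Apply this to the normalizations of $w_u$ and $w_{u'}$. By (2), for $u\le u'$,
$$d_{\rm TV}(\mu_u,\mu_{u'})\le\sqrt{1-\Phi(u')/\Phi(u)} .$$

Cover $[1/k,k]$ by $O_d(\log K)$ ranges, each with endpoint ratio $1+\eta^2$. For one of these ranges, the set $V'$ of points whose potential lies in it has mass $\Omega_d(D(W)/\log K)$. Moreover,
$$d_{\rm TV}(\mu_u,\mu_v)\le\eta\qquad\text{for all comparable }u,v\in V'. \tag{3}$$

*Step 4: Rounding.* Join two points of $V'$ if they are comparable. Fix a coordinate $i$. For $r=1,\dots,5$, let
$$t_r(u)=\max\{t\in\{0,\dots,K\}:\ \mu_u(s_i\ge t)>r\eta\}.$$
Then $t_1(u)\ge\dots\ge t_5(u)$. By (3), $t_{r+1}(v)\le t_r(u)$ for adjacent $u,v$ and $r\le4$. Put
$$J(u)=[t_4(u),t_2(u)],\qquad J^+(u)=[t_5(u),t_1(u)].$$
For adjacent $u,v$ we have $t_3(v)\in J(u)\cap J(v)$ and $J(v)\subseteq J^+(u)$. So Lemma 6 applies.

Apply it in each of the $d$ coordinates in turn, always to the points kept so far. We obtain a set $V''$ of mass $\Omega_d(D(W)/\psi(K))$ and integers $g_1(u),\dots,g_d(u)$ that agree on adjacent points of $V''$. Since $g_i(u)$ lies between $t_5(u)$ and $t_1(u)$,
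$$\mu_u(s_i\ge g_i(u))>\eta,\qquad \mu_u(s_i>g_i(u))\le5\eta. \tag{4}$$

Let $Q_u$ be the box containing $u$ with $s_i(Q_u)=g_i(u)$ for all $i$. It has two properties.

First, $Q_u$ is light. Since $5d\eta<1$, the second inequality in (4) yields a box in the support of $\mu_u$ with $s_i\le g_i(u)$ for all $i$. That box is light and contains $Q_u$.

Second, $Q_u=Q_v$ for adjacent $u,v\in V''$. By (3), the boxes not containing $v$ have $\mu_u$-probability at most $\eta$. So for each $i$, the first inequality in (4) yields a box that contains both $u$ and $v$ and has $s_i\ge g_i(u)$. Thus $u_i$ and $v_i$ share their first $g_i(u)=g_i(v)$ digits.

*Step 5: The blocks.* Let $V_1,\dots,V_h$ be the connected components of $V''$. They are pairwise incomparable, and by Step 4 each lies in a single light box.

Consider the grid sets ${\uparrow}V_j\cap{\downarrow}V_j$. They are order-convex, and each stays inside its light box. They remain pairwise incomparable, because a comparison between two of them would give one between the corresponding components. The sets $W\cap\kappa^{-1}({\uparrow}V_j\cap{\downarrow}V_j)$ form the required family. □

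### 4.4 The Upper Bounds in Theorem 2

*Part (c).* Take $K=\lceil2d/\gamma\rceil$ and $B=\lceil n^{1/K}\rceil$. If $\Delta\ge1/n$, then $D(W)\le1\le B^K\Delta$. So Theorem 7 gives the hypothesis of Lemma 5 with $\Gamma=O_d(\psi(K))$ and
$$M\le2(2K+2)^dn^{\gamma/2}.$$
For large $n$ we have $M\le n^\gamma$. Lemma 5 with $m=\lfloor n^{1-\gamma}\rfloor$ now gives the bound. □

*Part (b).* A block inside a $\Delta$-thin set is itself $\Delta$-thin, so Theorem 7 can be applied to it again. Take $B=2$ and $M_0=n$, and for $j=1,2,3$ put
$$K_j=\lceil\log M_{j-1}\rceil,\qquad M_j=2(2K_j+2)^d .$$
For large $n$, each $K_j$ is at least 16.

Let $W$ be $\Delta$-thin with $\Delta\ge1/n$, and start with the single block $W$. Before round $j$, every block has mass at most $M_{j-1}\Delta\le2^{K_j}\Delta$. Apply Theorem 7 with $K=K_j$ to each block. Pieces of different blocks remain incomparable. After three rounds we obtain
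$$D(W)\le c_d^{-3}\psi(K_1)\psi(K_2)\psi(K_3)\; b(M_3\Delta).$$

Write $\Lambda=\log\log\log n$. Then
$$\psi(K_1)=O_d(\Lambda^d\log\log n),\qquad \psi(K_2)\psi(K_3)=O_d(\Lambda^2),\qquad M_3=O_d(\Lambda^d).$$
Apply Lemma 5 with $m=n$. □

For part (a) we replace Theorem 7 by a known geometric fact. A *lower orthant* is a set ${\downarrow}z$, where $z$ may have coordinates equal to $+\infty$.

**Lemma 8 (Shallow cuttings, Afshani [1]).** *Take $N$ points in $\mathbb R^3$, no two sharing a coordinate, and an integer $k\ge1$. There are $O(\lceil N/k\rceil)$ lower orthants, each containing $O(k)$ of the points, that cover every $x$ for which ${\downarrow}x$ contains at most $k$ of the points.*

The lemma also holds in dimensions one and two, by repeating a coordinate.

*Part (a).* Let $W$ be $\Delta$-thin. If $D(W)\le\Delta$, then $D(W)\le b(\Delta)$. Otherwise put $\delta=\Delta/D(W)$.

By the Glivenko–Cantelli theorem, there are $N\ge1/\delta$ points, no two sharing a coordinate, whose empirical measure is within $\delta$ of $D(\cdot\mid W)$ on every lower orthant. Apply Lemma 8 with $k=\lceil2\delta N\rceil$. We get $O(1/\delta)$ orthants $O_i$ that cover $W$. For an absolute constant $C'\ge1$, they satisfy
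$$D(W\cap O_i)\le C'\Delta,\qquad\sum_iD(W\cap O_i)\le C'D(W).$$

At least half of the mass of $W$ is therefore covered at most $2C'$ times. Select each orthant independently with probability $1/(4C')$. A point covered between 1 and $2C'$ times lies in exactly one selected orthant with probability at least $1/(8C')$.

For each selected $i$, let $T_i$ be $W\cap O_i$ minus the other selected orthants. These sets are order-convex. They are pairwise incomparable, because $x\le y\in T_j$ forces $x\in O_j$. Some selection gives them total mass at least $D(W)/(16C')$.

In both cases $D(W)\le16C'\,b(C'\Delta)$, and Lemma 5 finishes the proof. □

## 5 A Nearly Matching Example

This section proves the lower bounds in Theorem 2. Let $d\ge4$. The data points will represent monochromatic paths in an edge-colored butterfly network.

A supervised learner must observe edges to discover their colors. A learner that knows the distribution needs only a few labels per vertex and path position. The edges greatly outnumber the vertices, and this creates the gap.

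### 5.1 The Distributions

Fix integers $L\ge1$ and $q\ge2$, and put $a=2^L$. A *route* is a pair $(x,y)$ of words of length $a$ over $\{0,\dots,q-1\}$. For $0\le i<j\le a$, the route determines the *path*
$$P_{i,j}=(x_1x_2\cdots x_j;\ y_ay_{a-1}\cdots y_{i+1}),$$
a pair of words. Its *length* is $|P_{i,j}|=j-i$.

The paths $e_h=P_{h-1,h}$, for $1\le h\le a$, are the *edges* of the route. Each edge specifies $a+1$ letters. So a uniformly random route shares an edge with any fixed route with probability at most $aq^{-a-1}$.

Write $P\preceq P'$ if each word of $P$ is a prefix of the corresponding word of $P'$. The edges below $P_{i,j}$ are exactly $e_{i+1},\dots,e_j$. If $P\prec P'$, then $|P|<|P'|$.

We embed this order in $\mathbb R^d$. To a word $u$ of length $h$, associate the interval with endpoints
$$l(u)=\sum_{t\le h}u_tq^{a-t},\qquad r(u)=l(u)+q^{a-h}.$$
One word is a prefix of another exactly when its interval contains the other's. For $P=(u;v)$, let
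$$\pi(P)=(l(u),-r(u),l(v),-r(v)),$$
with the last coordinate repeated if $d>4$. Then $P\preceq P'$ if and only if $\pi(P)\le\pi(P')$. Assign to $P$ the open cube
$$C(P)=a\,\pi(P)+|P|\,(1,\dots,1)+(0,1)^d.$$

Since $\pi(P)$ is integral and $1\le|P|\le a$, the cubes have two properties:

- If $P\prec P'$, then every point of $C(P)$ is below every point of $C(P')$.
- If $P\not\preceq P'$, then no point of $C(P)$ is $\le$ a point of $C(P')$.

In particular, the cubes are disjoint.

Let $\chi$ color every edge 0 or 1. A route is *monochromatic* if its $a$ edges have the same color. Let $Z(\chi)$ be the fraction of routes that are monochromatic. When $Z(\chi)>0$, define the smooth distribution $D_\chi$ by the following experiment.

1. Draw a uniformly random monochromatic route.
2. Independently draw a uniform *level* $\ell\in\{0,\dots,L\}$. Draw $i$ uniformly among the multiples of $2^\ell$ in $\{0,\dots,a-1\}$, and put $j=i+2^\ell$.
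3. Output a uniform point of $C(P_{i,j})$.

Let $U_\chi$ be the upper set generated by the cubes of all edges of color 1. By the two properties above, $U_\chi$ labels a point drawn in this way by the color of its route.

### 5.2 Learning with and without the Distribution

**Theorem 9 (SSL upper bound).** *If $Z(\chi)>0$ and $m\ge2a(L+1)q^a$, then*
$$R^*(D_\chi,m)\le\frac5{L+1}.$$

*Proof.* We partition the cubes of positive mass into *cells*. All cubes of level 0 form one cell. At a positive level, put $h=(i+j)/2$. The cell of $C(P_{i,j})$ is specified by $i$, $j$, the color of the path, and its *middle vertex*
$$(x_1,\dots,x_h,\ y_{h+1},\dots,y_a).$$
There are at most $2(a-1)q^a+1\le2aq^a$ cells.

In each cell, the learner predicts the label of the first example that fell there. It predicts 0 if there is no such example.

Let $f$ be the indicator of an arbitrary upper set, and let $p$ denote its mean in a cell. A cell of mass $t$ is empty with probability $(1-t)^m$, and $t(1-t)^m\le1/(em)$. So the expected error is at most
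$$\mathbb E[2p(1-p)]+\frac{2aq^a}{em}, \tag{5}$$
where the expectation is over the cell of a random point.

Fix a cell of positive level, and condition the monochromatic route on the cell's color and middle vertex. The remaining letters fall into two groups, $y_1,\dots,y_h$ and $x_{h+1},\dots,x_a$.

The edges $e_1,\dots,e_h$ and the path $P_{i,h}$ depend only on the first group. The edges $e_{h+1},\dots,e_a$ and the path $P_{h,j}$ depend only on the second. The color condition thus factors over the two groups, so $P_{i,h}$ and $P_{h,j}$ are conditionally independent.

Draw points independently from the cubes of these two paths. Let $\alpha$ and $\beta$ be the conditional means of $f$ at these points, and put $s=(\alpha+\beta)/2$. If $f$ is 1 at either point, then it is 1 on all of $C(P_{i,j})$. Hence
$$1-p\le(1-\alpha)(1-\beta)\le(1-s)^2 ,$$
and therefore
$$p-s\ \ge\ \sqrt{1-p}\,\big(1-\sqrt{1-p}\big)\ \ge\ p(1-p)/2 .$$

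Let $p_\ell$ be the mean of $f$ at level $\ell$. Averaged over the cells of level $\ell\ge1$, $p$ has mean $p_\ell$ and $s$ has mean $p_{\ell-1}$. Summing over levels gives
$$\mathbb E[2p(1-p)]\le\frac1{L+1}\Big(\frac12+4\sum_{\ell=1}^L(p_\ell-p_{\ell-1})\Big)\le\frac{9}{2(L+1)} .$$
The second term of (5) is at most $1/(e(L+1))$. □

**Theorem 10 (SL lower bound).** *Suppose that $q^{a+1}\ge2a4^a(n+4)$. For every supervised learner $A$, there is a coloring $\chi$ with $Z(\chi)>0$ and $R(A,D_\chi,n)\ge1/4$.*

*Proof.* Choose $\chi$ uniformly at random, and put $\theta=a4^aq^{-a-1}$. We have $\mathbb EZ=2^{1-a}$. Two edge-disjoint routes are monochromatic independently, so $\operatorname{Var}Z\le aq^{-a-1}$. Call $\chi$ *good* if $Z(\chi)\ge2^{-a}$. By Chebyshev's inequality, $\chi$ is good with probability at least $1-\theta$.

Independently of $\chi$, draw an infinite sequence of independent uniform routes. Use the first $n$ monochromatic ones to generate the training sample, labeled by $U_\chi$. Use the next monochromatic one, the *test route*, to generate a test point.

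Let $E$ be the event that the test route exists and shares no edge with any earlier route in the sequence, monochromatic or not.

Fix a good $\chi$. The test route is uniform among monochromatic routes, independently of the list of routes before it. That list has expected length at most $(n+1)/Z$. The test route shares an edge with any given route with probability at most $aq^{-a-1}/Z$. So $E$ fails with conditional probability at most $(n+1)\theta$. It follows that
$$\Pr[E]\ge1-(n+2)\theta .$$

Now fix all randomness other than $\chi$. On $E$, flip the colors of the edges of the test route. The earlier routes are unaffected, and the test route stays monochromatic. This operation is therefore a measure-preserving involution of $E$. It preserves the training sample and the test point, and it reverses the test label.

Hence $A$ errs on exactly half of $E$, and
$$\Pr[A\text{ errs and }\chi\text{ is good}]\ge\frac{\Pr[E]}2-\theta\ge\frac12-\frac{(n+4)\theta}2\ge\frac14 .$$
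Some good $\chi$ therefore gives expected error at least $1/4$ on the target $U_\chi$. □

### 5.3 The Lower Bounds in Theorem 2

**Corollary 11.** *Let $d\ge4$, $L\ge1$, $a=2^L$ and $n\ge1$. For every supervised learner $A$, there is a smooth $D$ on $\mathbb R^d$ such that $R(A,D,n)\ge1/4$, while*
$$R^*(D,m)\le\frac5{L+1}\qquad\text{for all }m\ge2^{7a}n^{1-1/(a+1)} .$$

*Proof.* Take $q=\lceil(10a4^an)^{1/(a+1)}\rceil$. Since $n+4\le5n$, Theorem 10 applies. Rounding up at most doubles $q$, so $q^a\le10a8^an^{1-1/(a+1)}$. Using $L+1\le a$ and $20a^3\le16^a$, we get
$$2a(L+1)q^a\le2^{7a}n^{1-1/(a+1)}.$$
So Theorem 9 applies as well. □

For such $m$, we conclude that $G_d(n,m)\ge(L+1)/20$.

For part (b) of Theorem 2, let $a$ be the largest power of two with $7a(a+1)\le\log n$. Then $m=n$ qualifies, and $L=\frac12\log\log n-O(1)$.

For part (c), let $a$ be the largest power of two with $a+1<1/\gamma$. Then $m=\lfloor n^{1-\gamma}\rfloor$ qualifies for large $n$, and $L+1\ge\log(1/\gamma-1)$. This completes the proof of Theorem 2. □

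**Remark.** Fix $\epsilon>0$ and take $L=\lceil5/\epsilon\rceil$ in Corollary 11. Knowledge of the distribution then gives error $\epsilon$ from $O_\epsilon(n^{1-1/(a+1)})$ labels, while the supervised learner still has error at least $1/4$ with $n$ labels. So the constant-factor comparison of [4] fails for upper sets in $\mathbb R^4$, even under smooth distributions and with any constant slack in accuracy.

## 6 Conclusion

For noise-free monotone classification under smooth distributions, the one-dimensional theorem of [4] nearly survives in every fixed dimension. The closure algorithm ignores the distribution, yet its worst-target expected error is within a factor $(\log\log n)^{1+o(1)}$ of what full knowledge of the distribution allows. From dimension four on, no supervised learner can reduce this factor to $o(\log\log n)$.

Our bounds on $G_d(n,n)$ still differ by a power of $\log\log\log n$. This loss comes from the rounding in Lemma 6 and from the repeated use of Theorem 7. We conjecture that $G_d(n,n)=\Theta_d(\log\log n)$ for every $d\ge4$. We have not optimized the dependence on $d$, and we have not treated label noise or distributions with atoms.
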